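# Smallest Sets of Multipliers for Monotone Norms of Convex Functions

Claude

*Autonomous unpublished manuscript*

Volle's formula expresses the ε-subdifferential of a monotone norm of two nonnegative lower semicontinuous convex functions as the closure of a union over multipliers. We determine which multipliers are needed, for any number of such functions on a nonzero locally convex space $X$. A set of multipliers serves for every family exactly when the norm has the Fatou property and the closure of the set contains the maximal points of the $(\dim X)$-skeleton of the nonnegative dual ball.

If the composite function is finite, or if there are finitely many functions and the multipliers are positive, $\dim X$ can be replaced by the order of the kinks of the composite function. This order may be finite in infinite dimensions. Under the same hypotheses we give a necessary and sufficient first order test for each individual family.

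*Keywords:* Monotone norms, approximate subdifferentials, Fenchel conjugate, multipliers, skeletons of convex sets.

## 1. Introduction

Sums, maxima and sums of order $p$ of nonnegative convex functions are all obtained by composing the functions with a monotone norm $N$. For two proper lower semicontinuous such functions on a locally convex space, Volle [17, Theorem 4.6] proved that $h=N(f_1,f_2)$ satisfies, for $x\in\operatorname{dom}h$ and $\varepsilon>0$,

$$\partial_\varepsilon h(x)=\operatorname{cl}\bigcup_{\lambda\in\Lambda}\ \bigcup_{\substack{\varepsilon_1,\varepsilon_2\ge0\\ \varepsilon_1+\varepsilon_2=\varepsilon+\lambda_1f_1(x)+\lambda_2f_2(x)-h(x)}}\lambda_1\partial_{\varepsilon_1/\lambda_1}f_1(x)+\lambda_2\partial_{\varepsilon_2/\lambda_2}f_2(x).\tag{1.1}$$

Here the closure is weak\*, and $\Lambda$ consists of the maximal points of the dual unit ball that have positive coordinates. No qualification condition is required.

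Rules of this kind are known for sums [8], [9], for arbitrary suprema [3], [6], [7], [12], and, under various hypotheses, for general composite functions [2], [16], [19, Section 2.8]. In finite dimensions the closure in the sum rule can be removed by restricting the functions [15].

In the supremum and composition rules, the multiplier generally ranges over a convex set, or a convex hull is taken. The closest reduction known to us is that of Pérez-Aros [12, Lemma 3.1 and Proposition 3.1]. For a supremum on $\mathbb R^d$, he uses Carathéodory's theorem to keep only multipliers with at most $d+1$ nonzero coordinates. This bound gives nothing in infinite dimensions.

We consider $h=N((f_i)_{i\in I})$ for an arbitrary index set $I$, and ask for which sets $\Lambda$ the analogue of (1.1) holds, with no convex hull. We assume that $N$ has the Fatou property, which is automatic for finite $I$. Let $E_k$ be the set of maximal points of the nonnegative dual ball that lie on faces of dimension at most $k$.

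Suppose that $h$ is finite, or that $\Lambda$ is *absorbing*. The latter holds when $I$ is finite and the multipliers are positive, as in (1.1). In Section 3 we show that the formula is then equivalent to a first order condition at relative interior points of finite dimensional sections of $\operatorname{dom}h$.

Section 4 contains the main result, Theorem 4.4. The formula holds as soon as $E_k\subset\operatorname{cl}\Lambda$, where one may always take $k=\dim X$. Under either of the two hypotheses above one may take $k=\kappa(h)$, a number that measures the kinks of $h$ and does not depend on its representation. For finite-valued suprema this replaces the bound $\dim X+1$ of [12] by $\kappa(h)+1$, in every locally convex space.

Section 5 proves converses. The Fatou property and the inclusion $E_{\dim X}\subset\operatorname{cl}\Lambda$ are necessary for validity for all families on $X\ne\{0\}$. For finite, strictly convex, supercoercive $h$ on $\mathbb R^d$, the number $\kappa(h)$ is the least $k$ that serves for all representations of $h$ up to an additive constant. Section 6 treats some particular norms.

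The formula with the whole nonnegative dual ball follows from the known sum and supremum rules, and we do not claim it as new.

## 2. Monotone norms and their skeletons

Throughout, $X$ is a real Hausdorff locally convex space and $X^*$ carries the weak\* topology. We write $\Gamma_0(X)$ for the proper lower semicontinuous convex functions, $\Gamma_0^+(X)$ for the nonnegative ones, and $\iota_K$ for the indicator function of $K$. A *flat* is a finite dimensional affine subspace. The *slope* of an affine function is its linear part.

Let $I$ be a nonempty set. We denote by $1_J$ the characteristic vector of $J\subset I$, and put $1_i=1_{\{i\}}$. A *monotone norm* is a nondecreasing, subadditive, positively homogeneous map $N:[0,\infty]^I\to[0,\infty]$ with $N(0)=0$ and $0<N(1_i)<\infty$ for all $i$. It has the *Fatou property* if $N(z)=\sup_{J\text{ finite}}N(z1_J)$ for all $z$. Put

$$B=\{\lambda\in\mathbb R_+^I:\ \lambda\cdot z\le N(z)\text{ for all finitely supported }z\in\mathbb R^I_+\}.$$

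This set is convex, and compact in the product topology. It is also solid: $0\le\mu\le\lambda\in B$ implies $\mu\in B$. Taking subgradients of the sublinear function $z\mapsto N(z^+)$ on $\mathbb R^J$, $J$ finite, one sees that the Fatou property gives

$$N(z)=\sup_{\lambda\in B}\lambda\cdot z\qquad(\text{with }0\cdot\infty=0).\tag{2.1}$$

For $\lambda\in B$ consider the linear space

$$W(\lambda)=\{w\in\mathbb R^I:\ \lambda\pm sw\in B\text{ for some }s>0\}.$$

Its dimension is that of the smallest face of $B$ containing $\lambda$. Let $E_\infty$ be the set of maximal elements of $B$ for the product order, and let

$$E_k=\{\lambda\in E_\infty:\ \dim W(\lambda)\le k\},\qquad k=0,1,2,\dots$$

The first half of the next proof is the argument of Dubins [4] and Klee [10], which also underlies representer theorems [5]. The second half makes it compatible with maximality.

**Lemma 2.1.** *Let $J\subset I$ be finite, let $\lambda\in B$ be supported in $J$, and let $T:\mathbb R^J\to\mathbb R^k$ and $\ell:\mathbb R^J\to\mathbb R$ be linear. There are $\mu\in B$, supported in $J$, and $\nu\in E_k$ such that*

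$$T\mu=T\lambda,\qquad \ell\mu\ge\ell\lambda,\qquad\mu\le\nu .$$

**Proof.** Let $\mu$ be an extreme point of the compact convex set $\{\mu\in B\cap\mathbb R^J:T\mu=T\lambda\}$ at which $\ell$ is largest. Then $W(\mu)\subset\mathbb R^J$ and $T$ is injective on $W(\mu)$. Hence $\dim W(\mu)\le k$.

Put $Q=\{\nu\in B:\nu\ge\mu\}$. Well-order $I$ and maximize the coordinates over $Q$ one after another, using compactness at limit stages. This yields a point $\nu$ which is extreme in $Q$ and maximal in $B$.

Let $Z=\{i:\nu_i=\mu_i\}$ and $w\in W(\nu)$. Since $\mu$ has finite support, for small $s>0$ we have $\nu\pm sw\in B$ and $\nu_i\pm sw_i\ge\mu_i$ for all $i\notin Z$. Therefore

$$0\le\mu\pm s\,w1_Z\le\nu\pm sw ,$$

and so $w1_Z\in W(\mu)$. If $w1_Z=0$, then $\nu\pm sw\in Q$, whence $w=0$. Thus $W(\nu)$ embeds linearly in $W(\mu)$, and $\nu\in E_k$. □

Take $\lambda\in E_\infty$ and apply the lemma to $\lambda1_J$, with $T$ the identity. As $J$ increases, every cluster point of the resulting points $\nu$ dominates $\lambda$, and hence equals $\lambda$. Consequently,

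$$E_\infty\subset\operatorname{cl}\bigcup_{k<\infty}E_k .\tag{2.2}$$

A *set of multipliers* is a subset $\Lambda$ of $B$ containing a nonzero element. We associate with it the compact set

$$\Lambda^\downarrow=\{\mu:\ 0\le\mu\le\lambda\text{ for some }\lambda\in\operatorname{cl}\Lambda\}.$$

A vector is called *positive* if all its coordinates are positive.

**Definition 2.2.** The set $\Lambda$ is *absorbing* if for every $\lambda\in\Lambda$ and $\theta\in\,]0,1[$ there is $t>0$ with $\theta\lambda+tB\subset\Lambda^\downarrow$.

For finite $I$, every set of positive multipliers is absorbing, because $B$ is bounded. For arbitrary $I$, any nonempty $S\subset B$ has arbitrarily small absorbing enlargements

$$\{(1-s)\lambda+s\mu:\ \lambda\in S,\ \mu\in B,\ 0\le s\le\delta\},\qquad 0<\delta\le1 .$$

For these one can take $t=(1-\theta)\delta$.

## 3. Testing a set of multipliers: a first order criterion

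Unless stated otherwise, $N$ has the Fatou property. Let $F=(f_i)_{i\in I}$ be a family in $\Gamma_0^+(X)$. We put $h=N(F)$ and always assume that $D=\operatorname{dom}h$ is nonempty. For $x\in D$ and $\varepsilon>0$ define

$$S_\varepsilon(\Lambda,x)=\bigcup\ \sum_{i\in J}\lambda_i\,\partial_{\varepsilon_i/\lambda_i}f_i(x).$$

The union is over $\lambda\in\Lambda$, nonempty finite sets $J\subset\{i:\lambda_i>0\}$, and numbers $\varepsilon_i\ge0$ such that

$$\sum_{i\in J}\varepsilon_i=\varepsilon+\sum_{i\in J}\lambda_if_i(x)-h(x).\tag{3.1}$$

Since $0\in\partial_{f_i(x)}f_i(x)$, nothing is lost by enlarging $J$. In particular one may take $J=I$ when $I$ is finite and $\lambda$ is positive.

**Definition 3.1.** The set $\Lambda$ is *admissible* for $F$ if

$$\partial_\varepsilon h(x)=\operatorname{cl}S_\varepsilon(\Lambda,x)\quad\text{for all }x\in D,\ \varepsilon>0 .$$

It is convenient to work with continuous affine functions, under pointwise convergence. Let $A(f)$ be the set of those lying below $f$, and let

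$$M(\Lambda)=\Big\{\sum_i\lambda_ia_i:\ \lambda\in\Lambda,\ a_i\in A(f_i),\ a_i=0\text{ for all but finitely many }i\Big\}.$$

This subset of $A(h)$ is stable under subtraction of positive constants. Each $A(f_i)$ is convex and contains $0$. Hence, for $s,t\ge0$,

$$M(\Lambda^\downarrow)\subset\operatorname{cl}M(\Lambda),\qquad sM(\{\lambda\})+tM(\{\mu\})\subset M(\{s\lambda+t\mu\}).\tag{3.2}$$

In particular $M(B)$ is convex. Its pointwise supremum is $h$, by (2.1).

For a flat $L$, let $A_L(h)$ be the set of affine minorants of $h|_L$. Let $R_L(\Lambda)$ be the closure of $M(\Lambda)|_L$ in the space of affine functions on $L$. We shall use the following form of the biconjugation theorem.

**Lemma 3.2.** *Let $M$ be a nonempty convex set of affine functions on a flat, stable under subtraction of positive constants. If $\varphi=\sup M$ is finite somewhere, then every affine minorant of $\varphi$ belongs to $\operatorname{cl}M$.*

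**Proof.** Place the origin at a point where $\varphi$ is finite, and write $y_b$ for the slope of $b$. If $a\notin\operatorname{cl}M$, there are $v,s,\gamma$ such that

$$\langle y_a,v\rangle+sa(0)>\gamma\ge\langle y_b,v\rangle+sb(0)\qquad(b\in M).$$

Necessarily $s\ge0$. If $s>0$, then $a(v/s)>\varphi(v/s)$. If $s=0$, then $a(tv)>\varphi(0)+t\gamma\ge\varphi(tv)$ for large $t$. In both cases $a$ is not a minorant. □

Thus

$$R_L(B)=A_L(h)\quad\text{for every flat $L$ meeting }D.\tag{3.3}$$

**Lemma 3.3.** *The following are equivalent.*

a) *$\Lambda$ is admissible for $F$.*

b) *$M(\Lambda)$ is dense in $A(h)$.*

c) *$R_L(\Lambda)=A_L(h)$ for every flat $L$ meeting $D$.*

d) *$h^*$ is the weak\* lower semicontinuous hull of*

$$\varphi_\Lambda(y)=\inf\Big\{\sum_{i\in J}\lambda_if_i^*(y_i):\ \sum_{i\in J}\lambda_iy_i=y\Big\},$$

*where $\lambda$ and $J$ vary as in the definition of $S_\varepsilon(\Lambda,x)$.*

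**Proof.** Identify $\langle y,\cdot\rangle-r$ with $(y,r)$. Then $A(h)$ is the epigraph of $h^*$, and $M(\Lambda)$ lies between the strict epigraph and the epigraph of $\varphi_\Lambda$. So b) and d) are equivalent. The equivalence of b) and c) follows from (3.3), since every finite set lies in a flat meeting $D$.

Setting $\varepsilon_i=\lambda_i(f_i(x)-a_i(x))$, we see that $S_\varepsilon(\Lambda,x)$ is the set of slopes of the $b\in M(\Lambda)$ with $b(x)=h(x)-\varepsilon$. One may equally require $b(x)\ge h(x)-\varepsilon$. The set $\partial_\varepsilon h(x)$ is obtained from $A(h)$ in the same way, so it contains $\operatorname{cl}S_\varepsilon(\Lambda,x)$.

Assume b), and let $a\in A(h)$ satisfy $a(x)\ge h(x)-\varepsilon$. Choose $a_0\in A(h)$ with $a_0(x)>h(x)-\varepsilon$. For $0<t<1$, the function $(1-t)a+ta_0$ satisfies the same strict inequality. It is therefore a limit of elements of $M(\Lambda)$ which satisfy it too. Letting $t\to0$ gives a).

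Assume a), and take $a\in A(h)$, $x\in D$ and $\delta>0$. The formula with $\varepsilon=h(x)-a(x)+\delta$ shows that $a-\delta\in\operatorname{cl}M(\Lambda)$. This gives b). □

A *section* is a flat $L$ spanned by finitely many points of $D$. The interior $\Omega_L$ of $D\cap L$ in $L$ is then nonempty and dense in $D\cap L$, and $h|_L$ is continuous on it. A *tangent* on $L$ is an element of $A_L(h)$ which equals $h$ at some point of $\Omega_L$. These notions and the next lemma apply to any proper convex function $h$.

**Lemma 3.4.** *Let $L$ be a section and $a\in A_L(h)$. There are affine functions $a_m\to a$ and tangents $c_m$ on $L$ such that $a_m\le c_m$ on $D\cap L$.*

**Proof.** Give $L$ a Euclidean norm, with the origin in $\Omega_L$. For $0<\theta<1$, the closed convex set $K=\theta\operatorname{cl}\Omega_L$ lies in $\Omega_L$. For $\delta>0$, the function $h-a+\delta|\cdot|$ is continuous and coercive on $K$, so it attains its minimum over $K$ at some $u$.

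By the Moreau–Rockafellar sum rule, there are a tangent $c$ at $u$ and a linear form $\ell$, with $|\ell|\le\delta$ and $\ell(u)=\delta|u|$, such that the affine function $g=c-a+\ell$ attains its minimum over $K$ at $u$. Since $g(u)\ge0$, we have $g\ge0$ on $K$.

Put $\gamma=h(0)-a(0)$, so that $g(0)\le\gamma$. For $v\in D\cap L$,

$$0\le g(\theta v)\le(1-\theta)\gamma+\theta g(v).$$

Hence $a-\ell-(1-\theta)\gamma/\theta\le c$ on $D\cap L$. It remains to let $\theta\to1$ and $\delta\to0$. □

**Theorem 3.5.** *Assume that $\Lambda$ is absorbing or that $D=X$. The following are equivalent.*

a) *$\Lambda$ is admissible for $F$.*

b) *For every section $L$, all tangents on $L$ belong to $R_L(\Lambda)$.*

c) *Every finite subset of $D$ lies in a section $L$ all of whose tangents belong to $R_L(\Lambda)$.*

**Proof.** By Lemma 3.3, a) implies b), and b) clearly implies c). Assume c). Let $a\in A(h)$ and let $L_1$ be a flat meeting $D$. It suffices to prove that $a|_{L_1}\in R_{L_1}(\Lambda)$.

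The affine hull $L_0$ of $D\cap L_1$ lies in a section $L$ as in c). Apply Lemma 3.4 to $a|_L$, and choose $b_m\in M(\Lambda)$ with $b_m|_L-c_m\to0$. Let $P$ be an affine retraction of $L_1$ onto $L_0$, and define on $L_1$

$$a_m'=a+(a_m-a+b_m-c_m)\circ P .$$

Then $a_m'\to a$ on $L_1$, and $a'_m\le b_m$ on $D\cap L_1$. We only have to show that $a'_m\in R_{L_1}(\Lambda)$.

If $D=X$, the affine function $a_m'-b_m$ is nonpositive on the whole of $L_1$. It is therefore a nonpositive constant, and we are done.

If $\Lambda$ is absorbing, choose $\lambda\in\Lambda$ with $b_m\in M(\{\lambda\})$, and let $\theta,t$ be as in Definition 2.2. The function $g=(\theta/t)(a'_m-b_m)$ is nonpositive on $D\cap L_1$. Since $h\ge0$, it belongs to $A_{L_1}(h)=R_{L_1}(B)$. By (3.2),

$$\theta a_m'=\theta b_m+tg\in R_{L_1}(\theta\lambda+tB)\subset R_{L_1}(\Lambda).$$

Letting $\theta\to1$ completes the proof. □

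For finitely many functions, the criterion says that the approximate formula of [17, Theorem 4.6] holds with $\Lambda$ exactly when the exact formula of [17, Theorem 4.3] holds with $\operatorname{cl}\Lambda$ inside every section.

**Corollary 3.6.** *Let $I$ be finite. Assume that the elements of $\Lambda$ are positive, or that $D=X$. Then $\Lambda$ is admissible for $F$ if and only if, for every section $L$ and every $u\in\Omega_L$,*

$$\partial(h|_L)(u)=\bigcup_{\substack{\lambda\in\operatorname{cl}\Lambda\\ \lambda\cdot F(u)=h(u)}}\ \sum_i\lambda_i\,\partial(f_i|_L)(u).\tag{3.4}$$

**Proof.** The inclusion $\supset$ in (3.4) always holds. Every element of $M(\{\lambda\})$ lies below $\lambda\cdot F$. So, for finite $I$ and any $\Lambda$, compactness gives

$$c\in R_L(\Lambda)\ \Longrightarrow\ c\le\lambda\cdot F\text{ on }D\cap L\text{ for some }\lambda\in\operatorname{cl}\Lambda.\tag{3.5}$$

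If such a $c$ is a tangent at $u$, then $\lambda\cdot F(u)=h(u)$. All the $f_i|_L$ are finite near $u$, so the sum rule puts the slope of $c$ in the right side of (3.4).

Conversely, if the slope of a tangent $c$ at $u$ lies in that set, then $c\le\lambda\cdot F$ on $L$ for the corresponding $\lambda$. If $\lambda=0$, then $c=0\in R_L(\Lambda)$. Otherwise Lemma 3.2 and (3.2) give $c\in R_L(\{\lambda\})\subset R_L(\Lambda)$. Now apply Theorem 3.5. □

## 4. The order of a convex function and the main formula

Definition 4.1 and Lemmas 4.2 and 4.3 concern an arbitrary proper convex function $h$ with domain $D$.

**Definition 4.1.** Let $L$ be a section and $V$ a linear subspace of $L-L$. A point $u\in\Omega_L$ is a *$V$-kink* if

$$h'(u;v)+h'(u;-v)>0\quad\text{for all }v\in V\setminus\{0\}.$$

The space $V$ is *persistent* in $L$ if the union of the flats $u+V$, over all $V$-kinks $u$, has nonempty interior in $L$. Let $\kappa_L(h)$ be the largest dimension of a persistent space.

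The *order* $\kappa(h)$ is the least integer $k\ge0$ such that every finite subset of $D$ lies in a section $L$ with $\kappa_L(h)\le k$. If there is no such integer, $\kappa(h)=\infty$.

Directions of nonsmoothness of this kind are familiar from $\mathcal{VU}$-theory [11]. The classification of points by the dimension of the subdifferential is classical; see [18].

Clearly $\kappa(h)\le\dim D$. Moreover,

$$\kappa(h)\le k\quad\text{if }h=q+\psi\circ T\text{ on }D,\tag{4.1}$$

where $T:X\to\mathbb R^k$ is linear, $\psi$ is arbitrary, and $q$ is differentiable along every open segment in $D$. Indeed, a space of dimension greater than $k$ contains a nonzero vector of $\ker T$. No condition is placed on the shape of $D$.

**Lemma 4.2.** *If $\kappa_L(h)\le k$, the pairs $(u,y)$ with $\dim\partial(h|_L)(u)\le k$ are dense in*

$$G=\{(u,y):\ u\in\Omega_L,\ y\in\partial(h|_L)(u)\}.$$

**Proof.** Identify $L$ with $\mathbb R^m$ and write $h$ for $h|_L$. On $\Omega_L$, the map $\partial h$ is locally bounded and has closed graph [13, Section 24]. Thus $G$ is locally compact. For a subspace $V$ and a closed ball $\beta\subset V^*$ of positive radius, the set

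$$\Sigma(V,\beta)=\{u\in\Omega_L:\ \beta\subset\partial h(u)|_V\}$$

is closed in $\Omega_L$ and consists of $V$-kinks. Using coordinate subspaces and rational balls, we can write $\{u\in\Omega_L:\dim\partial h(u)\ge j\}$ as a countable union of such sets with $\dim V=j$.

Suppose the conclusion fails. By Baire's theorem, some nonempty open set $O\subset G$ projects into a single $\Sigma(V,\beta)$ with $j=\dim V>k$. Choose these objects with $j$ as large as possible. By Baire's theorem again, $O$ contains a pair $(u,y)$ with $\dim\partial h(u)=j$. Moving $y$ slightly, we may assume that it lies in the relative interior of $\partial h(u)$.

Restriction to $V$ maps the affine hull of $\partial h(u)$ onto $V^*$. It is bijective, since the dimensions agree. So $y|_V$ is interior to $\partial h(u)|_V$, and for some $r>0$,

$$(h-y)(u+v)\ge(h-y)(u)+r|v|\qquad(v\in V).$$

For small $w\in\mathbb R^m$, let $v_w$ minimize $v\mapsto(h-y)(u+w+v)$ over a fixed small closed ball of $V$ centred at $0$. The last inequality and the uniform continuity of $h$ near $u$ give $v_w\to0$ as $w\to0$.

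Hence, for small $w$, the point $u_w=u+w+v_w$ minimizes $h-y$ on $u_w+V$. By the sum rule there is $y_w\in\partial h(u_w)$ with $y_w|_V=y|_V$. The $y_w$ are bounded. Each of their cluster points, as $w\to0$, lies in $\partial h(u)$ and agrees with $y$ on $V$. Therefore $y_w\to y$.

It follows that $(u_w,y_w)\in O$ for all small $w$. Then $u_w$ is a $V$-kink and $u+w\in u_w+V$. So $V$ is persistent, a contradiction. □

**Lemma 4.3.** *Let $\kappa_L(h)\le k<\infty$, and let $M,M'\subset A_L(h)$, with $M$ dense in $A_L(h)$. Assume that for all $b\in M$, $u\in L$ and $v_1,\dots,v_k\in L-L$ there is $b'\in M'$ such that*

$$b'(u)\ge b(u),\qquad\text{and the slopes of $b'$ and $b$ agree at }v_1,\dots,v_k .\tag{4.2}$$

*Then every tangent on $L$ belongs to $\operatorname{cl}M'$.*

**Proof.** By Lemma 4.2 it is enough to treat a tangent $c$ at a point $u\in\Omega_L$ where $\dim\partial(h|_L)(u)\le k$. Choose $v_1,\dots,v_k$ separating the points of this subdifferential. Take $b_m\in M$ with $b_m\to c$, and let $b'_m$ be given by (4.2).

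We have $b'_m\le h$ and $b_m'(u)\to h(u)$, and $h$ is bounded near $u$ in $L$. So the sequence $(b'_m)$ is bounded. Each cluster point is a tangent at $u$ whose slope agrees with that of $c$ at $v_1,\dots,v_k$. Hence $b'_m\to c$. □

We can now state the main result.

**Theorem 4.4.** *Let $N$ be a monotone norm with the Fatou property on an arbitrary index set $I$. Let $f_i\in\Gamma_0^+(X)$, and assume that $h=N(F)$ is proper. Let $k\in\{0,1,\dots,\infty\}$, and let $\Lambda\subset B$ satisfy $E_k\subset\operatorname{cl}\Lambda$. Suppose that one of the following holds:*

i) *$\dim X\le k$, which is no restriction if $k=\infty$;*

ii) *$\kappa(h)\le k$ and $h$ is finite everywhere;*

iii) *$\kappa(h)\le k$ and $\Lambda$ is absorbing, for instance $I$ is finite and the elements of $\Lambda$ are positive.*

*Then $h^*$ is the weak\* lower semicontinuous hull of $\varphi_\Lambda$, and*

$$\partial_\varepsilon h(x)=\operatorname{cl}S_\varepsilon(\Lambda,x)\qquad\text{for all }x\in\operatorname{dom}h,\ \varepsilon>0 .$$

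**Proof.** We first check that, for finite $k$ and any flat $L$, the sets $M=M(B)|_L$ and $M'=M(E_k)|_L$ have the exchange property (4.2). Let $b=\sum_{i\in J}\lambda_ia_i$, with $J$ finite, and let $y_i$ be the slope of $a_i$. Apply Lemma 2.1 to $\lambda1_J$, with

$$T\mu=\Big(\sum_{i\in J}\mu_i\langle y_i,v_j\rangle\Big)_{j\le k},\qquad\ell\mu=\sum_{i\in J}\mu_ia_i(u).$$

We obtain $\mu\le\nu\in E_k$, and $b'=\sum\mu_ia_i$ satisfies (4.2). It belongs to $M(\{\nu\})$, because $(\mu_i/\nu_i)a_i\in A(f_i)$ whenever $\nu_i>0$.

In case i), let $L$ be a flat meeting $D$, of dimension $m\le k$. Use the exchange property with $m$ in place of $k$ and with a basis of $L-L$. Then $b'-b$ is a nonnegative constant on $L$, so

$$A_L(h)=R_L(B)\subset R_L(E_m)\subset R_L(\Lambda).$$

In cases ii) and iii) we may assume $k<\infty$. Every finite subset of $D$ lies in a section $L$ with $\kappa_L(h)\le k$. By (3.3) and Lemma 4.3, all tangents on $L$ belong to $R_L(E_k)\subset R_L(\Lambda)$. Theorem 3.5 shows that $\Lambda$ is admissible.

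In all three cases Lemma 3.3 gives both formulas. □

For suprema, the sign condition on the functions can be dropped.

**Corollary 4.5.** *Let $f_i\in\Gamma_0(X)$, $i\in I$. Assume that $h=\sup_if_i$ is finite everywhere and that $\kappa(h)\le k<\infty$. For $x\in X$ and $\varepsilon>0$,*

$$\partial_\varepsilon h(x)=\operatorname{cl}\bigcup\ \sum_{i\in J}\lambda_i\partial_{\varepsilon_i/\lambda_i}f_i(x).$$

*The union is over sets $J\subset I$ with at most $k+1$ elements, numbers $\lambda_i>0$ with $\sum_J\lambda_i=1$, and numbers $\varepsilon_i\ge0$ satisfying (3.1).*

**Proof.** Let $M$ be the convex hull of $\bigcup_iA(f_i)$, and let $M'$ consist of the convex combinations of at most $k+1$ elements of this union. Both sets are stable under subtraction of positive constants. Let $L$ be a section with $\kappa_L(h)\le k$. By Lemma 3.2, $M|_L$ is dense in $A_L(h)$.

Given $b\in M$, vary the weights of its convex combination so as to maximize the value at $u$, keeping the slope fixed at $v_1,\dots,v_k$. This linear program has $k+1$ equality constraints, so it has an optimal solution with at most $k+1$ nonzero weights. Thus (4.2) holds, and by Lemma 4.3 all tangents lie in $\operatorname{cl}(M'|_L)$.

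Since $D=X$, the functions $c_m-a_m$ in Lemma 3.4 are nonnegative constants. Hence $M'|_L$ is dense in $A_L(h)$. Every finite set lies in such a section $L$, so $M'$ is dense in $A(h)$. We conclude as in the proof that b) implies a) in Lemma 3.3. □

## 5. Converse results

We first show that the closure of $\Lambda$ cannot miss any point of $E_k$.

**Proposition 5.1.** *Let $k$ be finite and $\dim X\ge k$. Suppose that $\Lambda$ is admissible for every family of continuous real-valued functions in $\Gamma_0^+(X)$ for which $h$ is finite and $\kappa(h)\le k$. Then $E_k\subset\operatorname{cl}\Lambda$.*

**Proof.** Suppose that $\lambda\in E_k\setminus\operatorname{cl}\Lambda$. By maximality, $\lambda\notin\Lambda^\downarrow$. Choose a continuous linear map $T:\mathbb R^I\to\mathbb R^k$ which is injective on $W(\lambda)$. Then $\lambda$ is an extreme point of $P=\{\mu\in B:T\mu=T\lambda\}$, and it lies outside the compact set $Z=P\cap\Lambda^\downarrow$.

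Milman's theorem [14, Theorem 3.25] states that if $Z$ and its closed convex hull are compact, then all extreme points of the hull lie in $Z$. Hence $\lambda$ is outside that hull. So there is a continuous linear form $\ell$ with

$$\ell\lambda>\ell\mu\quad\text{for all }\mu\in Z\tag{5.1}$$

(take $\ell=0$ if $Z$ is empty).

Write $T\mu=\sum\mu_iT_i$ and $\ell\mu=\sum\mu_i\ell_i$. Only finitely many $T_i$ and $\ell_i$ are nonzero. Let $\pi:X\to\mathbb R^k$ be a continuous linear surjection, and put

$$a_i=\ell_i+\langle T_i,\pi(\cdot)\rangle,\qquad f_i=a_i^+ .$$

Then $h$ is finite, and $\kappa(h)\le k$ by (4.1). Since $A(f_i)=\{ta_i-r:0\le t\le1,\ r\ge0\}$, we have

$$M(\Lambda)\subset\Big\{\sum\mu_ia_i-r:\ \mu\in\Lambda^\downarrow,\ r\ge0\Big\}.$$

The right side is closed, being the sum of a compact set and a closed ray. By admissibility it contains $\sum\lambda_ia_i\in A(h)$. This gives $\mu\in\Lambda^\downarrow$ with $T\mu=T\lambda$ and $\ell\mu\ge\ell\lambda$, contrary to (5.1). □

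The definitions of $B$ and of admissibility make sense without the Fatou property. We do not assume it in the next statement.

**Theorem 5.2.** *Let $N$ be any monotone norm, and let $d=\dim X\in\{1,2,\dots,\infty\}$. A set of multipliers $\Lambda$ is admissible for every family in $\Gamma_0^+(X)$ with $N(F)$ proper if and only if $N$ has the Fatou property and $E_d\subset\operatorname{cl}\Lambda$.*

**Proof.** Sufficiency is Theorem 4.4 i). For necessity, suppose first that $s:=\sup_{J\text{ finite}}N(z1_J)<N(z)$ for some $z$. The coordinates of $z$ are then finite.

If $N(z)<\infty$, take the constant functions $f_i=z_i$. For $\varepsilon<N(z)-s$ the set $S_\varepsilon(\Lambda,x)$ is empty, whereas $0\in\partial_\varepsilon h(x)$.

If $N(z)=\infty$, take $f_i=z_i|\pi|$ with $0\ne\pi\in X^*$. Then $h=\iota_{\ker\pi}$ and $\partial_\varepsilon h(0)=\mathbb R\pi$, whereas $S_\varepsilon(\Lambda,0)\subset[-s,s]\pi$.

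So $N$ has the Fatou property. The inclusion now follows from Proposition 5.1, together with (2.2) when $d=\infty$. □

The next result explains the role of positive multipliers.

**Proposition 5.3.** *Let $I$ have $n$ elements, let $k$ be finite, and assume $\dim X\ge k+n$. Let $\Lambda_+$ be the set of positive elements of $\Lambda$. Then $\Lambda$ is admissible for every family with $\kappa(h)\le k$ if and only if $E_k\subset\operatorname{cl}\Lambda_+$.*

**Proof.** Sufficiency follows from Theorem 4.4 iii), applied to $\Lambda_+$.

For necessity, choose a continuous linear surjection $(\pi,\rho):X\to\mathbb R^k\times\mathbb R^n$. Choose also a linear map $\sigma:\mathbb R^k\to X$ with $\pi\sigma=\mathrm{id}$ and $\rho\sigma=0$, and vectors $w_j$ with $\pi w_j=0$ and $\rho w_j=1_j$. Given finite nonnegative convex functions $g_i$ on $\mathbb R^k$, put

$$f_i=g_i\circ\pi+\iota_{\ker\rho_i}.$$

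Then $\kappa(h)\le k$ by (4.1).

Let $a$ be an affine minorant of $N((g_i))$. Then $a\circ\pi+\sum\rho_i$ belongs to $A(h)$, so it is the limit of a net of functions $\sum\lambda_ia_i$ in $M(\Lambda)$. For $i\ne j$ the slope of $a_i$ vanishes at $w_j$, while the slope of the limit equals $1$ there. Thus eventually $\lambda\in\Lambda_+$.

Composing with $\sigma$, we find that $\Lambda_+$ is admissible for $(g_i)$ on $\mathbb R^k$. Proposition 5.1 finishes the proof. □

We now fix $h$ and let its representation vary. We use Asplund's theorem [1]: in a finite dimensional convex body, every point on a face of dimension at most $k$ is a limit of points on exposed faces of dimension at most $k$.

**Theorem 5.4.** *Let $h:\mathbb R^d\to\mathbb R$ be strictly convex, with $h(u)/|u|\to\infty$ as $|u|\to\infty$. Then $\kappa(h)$ is the least $k$ such that $E_k$ is admissible in every representation $h+\gamma=N(F)$, where $\gamma$ is a constant, $N$ has the Fatou property and $f_i\in\Gamma_0^+(\mathbb R^d)$.*

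**Proof.** By Theorem 4.4 ii), $k=\kappa(h)$ has this property. Let $k<\kappa(h)$, and let $V$ be persistent in $\mathbb R^d$ with $\dim V>k$.

*Step 1: an open set of slopes.* The conjugate $h^*$ is finite and continuously differentiable [13, Sections 25 and 26]. Put $u(y)=\nabla h^*(y)$, so that $y\in\partial h(u)$ exactly when $u=u(y)$.

The $V$-kinks are the union of countably many sets $\Sigma(V,\beta)$, and each $\Sigma(V,\beta)+V$ is a countable union of closed sets. By Baire's theorem, one set $\Sigma(V,\beta)+V$ has nonempty interior $O$. Since $O+V=O$, this interior meets $\Sigma(V,\beta)$. Hence

$$U=\{y:\ u(y)\in O,\ y|_V\in\operatorname{int}\beta\}$$

is open and nonempty.

For $y\in U$, the flat $u(y)+V$ contains a point of $\Sigma(V,\beta)$, and that point minimizes $h-y$ on the flat. By strict convexity it equals $u(y)$. Thus $\dim\partial h(u(y))>k$ for every $y\in U$.

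*Step 2: a convex body of minorants.* Write $c_y=\langle y,\cdot\rangle-h^*(y)$. Fix $y_0\in U$, and put $u_0=u(y_0)$ and $c=c_{y_0}$. Since $h$ is finite, there is $r_0>|y_0|$ such that $c_y(u_0)\le h(u_0)-1$ whenever $|y|\ge r_0$. Choose $r_1>\max_{|y|\le r_0}h^*(y)$, and set

$$g=\sup_{|y|\ge r_0}c_y,\qquad Q=\{\langle y,\cdot\rangle-r:\ |y|\le r_0,\ h^*(y)\le r\le r_1\}.$$

Then $h=\max(g,\sup Q)$ and $g(u_0)<h(u_0)$.

The set $Q$ is a convex body of dimension $d+1$ which coincides near $c$ with the epigraph of $h^*$. As $h^*$ is differentiable, each boundary point $c_y$ near $c$ has a unique supporting hyperplane. The corresponding face contains all $c_{y'}$ with $y'\in\partial h(u(y))$ close to $y$, so its dimension exceeds $k$. By Asplund's theorem, some neighbourhood of $c$ meets no face of $Q$ of dimension at most $k$.

*Step 3: the representation.* Enclose $Q$ in a simplex with vertices $a_0,\dots,a_{d+1}$. Let $\widetilde Q$ be the set of barycentric coordinates of the points of $Q$. Choose a ball $K$ centred at $u_0$ outside which $h\ge\max_l a_l$. Then choose $\gamma$ such that $h+\gamma>0$ everywhere and all $a_l+\gamma>0$ on $K$. Define

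$$f_l=(a_l+\gamma)^+,\qquad f_*=(g+\gamma)^+,\qquad N(z,z_*)=\max\Big(z_*,\ \max_{\lambda\in\widetilde Q}\lambda\cdot z\Big).$$

Clearly $N(F)\ge h+\gamma$ and $f_*\le h+\gamma$. For $\lambda\in\widetilde Q$ we have $\sum\lambda_lf_l=\sum\lambda_la_l+\gamma\le h+\gamma$ on $K$. Outside $K$, every $f_l$ is at most $h+\gamma$. So $N(F)=h+\gamma$.

By separation, $B$ is the solid hull of the pyramid

$$\Pi=\{((1-t)\lambda,t):\ \lambda\in\widetilde Q,\ 0\le t\le1\}.$$

The coordinates of each point of $\Pi$ add up to $1$, so $E_\infty=\Pi$.

*Step 4: failure of $E_k$.* Suppose $E_k$ is admissible. By Lemma 3.3 and (3.5), some $\nu=((1-t)\lambda,t)\in\operatorname{cl}E_k$ satisfies $c+\gamma\le\nu\cdot F$. Evaluation at $u_0$ gives $t=0$. Then $c\le\sum\lambda_la_l$ on $K$, with equality at $u_0$, so $c=\sum\lambda_la_l$.

Now $\nu$ is a limit of points $\nu^m=((1-t_m)\lambda^m,t_m)\in E_k$, with $t_m<1$ and $\lambda^m\to\lambda$. If $\lambda^m\pm w\in\widetilde Q$, then $(w,0)\in W(\nu^m)$. Hence $\lambda^m$ lies on a face of $\widetilde Q$ of dimension at most $k$. This contradicts Step 2. □

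**Remark 5.5.** In infinite dimensions, $\kappa(h)$ cannot be replaced in Theorem 4.4 iii) by the largest dimension of the usual subdifferentials $\partial h(u)\subset X^*$. On $X=\ell^2$ consider the two functions of $\Gamma_0^+(X)$

$$f_\pm(u)=1-\frac{\pi^2}{24}+\sum_{j\ge1}\Big(ju_j\pm\frac1{2j}\Big)^2 .$$

On their common domain, $h=\max(f_+,f_-)$ equals $1+\sum j^2u_j^2+|\sum u_j|$. If $y\in\partial h(u)$, differentiation along $1_j-1_1$ shows that $y_j-2j^2u_j$ does not depend on $j$. Two subgradients at $u$ thus differ by a constant sequence in $\ell^2$. So $\partial h(u)$ never has more than one point.

However, $1\in A(h)$, and the only $\lambda\in B$ with $\lambda_1f_++\lambda_2f_-\ge1$ on the first coordinate axis is $(\frac12,\frac12)$. By (3.5), this point lies in the closure of every admissible set. Positive multipliers near $E_0=\{(1,0),(0,1)\}$ therefore do not suffice.

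## 6. Some particular cases

**1)** Let $I$ be finite. The positive maximal elements are dense in $E_\infty$. To see this, approximate $\lambda\in E_\infty$ by positive elements of $B$ and dominate these by maximal ones; every cluster point of the latter equals $\lambda$. For two functions, Theorem 4.4 with $k=\infty$ therefore gives Theorems 4.5 and 4.6 of [17].

For a given pair, Corollary 3.6 identifies all subsets of Volle's set for which (1.1) remains true. For example, suppose that $h=\max(f_1,f_2)$ is differentiable along the open segments of its domain. Then the multipliers $(s_m,1-s_m)$ and $(1-s_m,s_m)$ suffice, for any sequence $s_m\to0$ in $]0,1[$.

**2)** For $N(z)=\sum_iz_i$, with $I$ arbitrary, every $E_k$ is the single point $1_I$. For $N(z)=\sup_iz_i$ and finite $k$, the set $E_k$ consists of the probability vectors with at most $k+1$ nonzero coordinates. By Theorem 5.2, a set of multipliers serves for all suprema of families in $\Gamma_0^+(\mathbb R^d)$ exactly when its closure contains every probability vector with at most $d+1$ nonzero coordinates.

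**3)** Let $N(z)$ be the sum of the $m$ largest of $n$ coordinates. Then $B=\{\lambda\in[0,1]^n:\sum\lambda_i\le m\}$. The set $E_k$ consists of the $\lambda\in B$ with $\sum\lambda_i=m$ and at most $k+1$ coordinates in $]0,1[$. Consider

$$f_i=q+\psi_i\circ T+\iota_{K_i}.$$

Here $q\in\Gamma_0^+(X)$ is differentiable along the open segments of its domain, as a closed nonnegative quadratic form is. The map $T:X\to\mathbb R^k$ is linear and continuous, $\psi_i\in\Gamma_0^+(\mathbb R^k)$, and the $K_i$ are closed convex sets. We assume only that $D\ne\emptyset$.

On $D$ we have $h=mq+N((\psi_i))\circ T$, so $\kappa(h)\le k$ by (4.1). For any sequence $s_j\to0$ in $]0,1[$, the multipliers

$$(1-s_j)\lambda+s_j\,\frac mn\,1_I,\qquad\lambda\in E_k,\ j\ge1,$$

thus form an admissible set. It is a countable union of polytopes of dimension at most $k$, whatever the number $n$, the dimension of $X$ and the relative position of the constraints $K_i$.

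## References

[1] E. Asplund: A $k$-extreme point is the limit of $k$-exposed points, Israel J. Math. 1, 1963, 161–162.

[2] J.V. Burke, T. Hoheisel, Q.V. Nguyen: A study of convex convex-composite functions via infimal convolution with applications, arXiv:1907.08318.

[3] S. Caro, A. Hantoute: Explicit data-dependent characterizations of the subdifferential of convex pointwise suprema and optimality conditions, arXiv:2602.12821.

[4] L.E. Dubins: On extreme points of convex sets, J. Math. Anal. Appl. 5, 1962, 237–244.

[5] V. Duval: An epigraphical approach to the representer theorem, arXiv:1912.13224.

[6] A. Hantoute, M.A. López, C. Zălinescu: Subdifferential calculus rules in convex analysis: a unifying approach via pointwise supremum functions, SIAM J. Optim. 19, 2008, 863–882.

[7] A. Hantoute, A. Svensson: A general representation of δ-normal sets to sublevels of convex functions, arXiv:1710.10187.

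[8] J.-B. Hiriart-Urruty, M. Moussaoui, A. Seeger, M. Volle: Subdifferential calculus without qualification conditions, using approximate subdifferentials: a survey, Nonlinear Anal. 24, 1995, 1727–1754.

[9] J.-B. Hiriart-Urruty, R.R. Phelps: Subdifferential calculus using ε-subdifferentials, J. Funct. Anal. 118, 1993, 154–166.

[10] V. Klee: On a theorem of Dubins, J. Math. Anal. Appl. 7, 1963, 425–427.

[11] C. Lemaréchal, F. Oustry, C. Sagastizábal: The $\mathcal U$-Lagrangian of a convex function, Trans. Amer. Math. Soc. 352, 2000, 711–729.

[12] P. Pérez-Aros: Formulae for the conjugate and the subdifferential of the supremum function, arXiv:1712.09318.

[13] R.T. Rockafellar: Convex Analysis, Princeton University Press, 1970.

[14] W. Rudin: Functional Analysis, 2nd edition, McGraw-Hill, 1991.

[15] M.S. Scott: Bilateral facial reduction: qualification-free subdifferential calculus and exact duality, arXiv:2510.12244.

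[16] J.P. Vielma: Convex analysis for composite functions without K-convexity, arXiv:2601.10843.

[17] M. Volle: The use of monotone norms in epigraphical analysis, J. Convex Anal. 1, 1994, 203–224.

[18] L. Zajíček: On the differentiation of convex functions in finite and infinite dimensional spaces, Czechoslovak Math. J. 29, 1979, 340–348.

[19] C. Zălinescu: Convex Analysis in General Vector Spaces, World Scientific, 2002.
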